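# One Example's Worth of Randomness Suffices for Uniform Convergence in Classes of Finite Metric Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that one training example is generated from $\ell$ random bits, so that an independent sample of size $m$ uses $m\ell$ bits. We show that $\ell$ bits suffice for uniform convergence. For every $d$ and $\epsilon$ we construct a list of affine maps of $\{0,1\}^\ell$ whose length does not depend on $\ell$. For every class of $[0,1]$-valued functions of pseudo dimension at most $d$, the images of a single random string under these maps estimate all the means in the class with expected maximum error at most $\epsilon$. The maps depend on neither the class nor the generator. The list is long, but with a number of extra bits independent of $\ell$ the sample size drops to that needed for independent examples. The results hold more generally for classes whose capacity is polynomially bounded at all scales, which include the loss classes of Lipschitz bounded feedforward nets under bounded Lipschitz losses. We also show that the number of bits is optimal up to an additive term independent of $\ell$, and that a capacity bound down to a fixed scale is not enough.

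## 1 Introduction

Haussler's decision theoretic extension of the PAC model [10] bounds the sample size needed for learning in terms of one quantity, the capacity of the class of loss functions. Like the results of Vapnik and Chervonenkis [22], these bounds do not depend on the size of the instance space. Their proof swaps the examples with those of a second, independent sample. The treatment of other sources of examples is one of the problems left open in [10].

In this paper we ask how much randomness such a source must contain. We assume that examples come from a *generator* $\Gamma:\{0,1\}^\ell\to Z$, such as a simulation or a table of labeled instances. The true distribution is that of $\Gamma(x)$ for uniform $x$. We may run $\Gamma$ on correlated inputs, but we must choose them without looking at $\Gamma$ or at the hypothesis space. Independent sampling uses a number of examples that is independent of $\ell$, but it spends $\ell$ bits on each of them. We show that these $\ell$ bits need to be spent only once.

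### 1.1 Summary of results

**Definition 1** *Let $\mathbf F$ be a class of functions from a set $Z$ into $[0,1]$. The* capacity *$\mathcal C(\eta,\mathbf F)$ is the supremum, over finitely supported probability measures $Q$ on $Z$, of the size of the smallest $\eta$-cover of $\mathbf F$ in $L^1(Q)$. The cover may consist of arbitrary $[0,1]$-valued functions. For an integer $s\ge1$ and a real $A\ge2$, we say that $\mathbf F$ is* $(s,A)$-bounded *if*
$$\mathcal C(\eta,\mathbf F)\le (A/\eta)^s\quad\text{for all }0<\eta\le1 .$$

A class is $(s,A)$-bounded for some $s$ and $A$ exactly when its upper metric dimension is finite. The following are shown in [10].

* A class of pseudo dimension $d\ge1$ is $(2d,2e)$-bounded. This includes classes of sets of Vapnik-Chervonenkis (VC) dimension $d$.
* Consider a feedforward architecture with $W$ adjustable parameters, depth $L$, monotone squashing functions, activations in $[0,1]$, and Lipschitz bounds $b_2,\dots,b_L\ge1$ on its layers. For a $[0,1]$-valued loss with Lipschitz bound $c\ge1$, its loss class is $(2W,\,2ecL\prod_j b_j)$-bounded.

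**Theorem 1** *For every integer $s\ge1$, $A\ge2$ and $0<\epsilon<1$ there is a power of two $M=(sA/\epsilon)^{O(s^2)}$ with the following property. For every $\ell\ge1$ there are explicit maps $\sigma_1,\dots,\sigma_M:\{0,1\}^\ell\to\{0,1\}^\ell$, affine over $\mathbb F_2$, such that for every $(s,A)$-bounded class $\mathbf F$ on $\{0,1\}^\ell$,*
$$\mathbf E_x\sup_{f\in\mathbf F}\Big|\frac1M\sum_{i=1}^M f(\sigma_i x)-\mathbf E(f)\Big|\le\epsilon .$$
*Here $x$ is uniform and $\mathbf E(f)$ is the mean under the uniform distribution. Each bit of $\sigma_ix$ depends on $O(s\log(sA/\epsilon))$ bits of $x$.*

The whole sample is a deterministic function of one random point, and the function $f$ may be chosen after that point is seen.

In section 5 we subsample this list. For pseudo dimension $d$, constant confidence and accuracy $\epsilon$, we obtain the optimal sample size $O(d/\epsilon^2)$ from $\ell+O_{d,\epsilon}(1)$ bits. In section 6 we show that a sample of size $m\le 2^\ell/4$ requires more than $\ell+d-\log m-2$ bits. So for fixed $d$ and $\epsilon<1/2$, the randomness needed at the optimal sample size is $\ell+O(1)$.

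### 1.2 Discussion of related work

For a *single* function, the statement of Theorem 1 is familiar: one averages over the neighbors of a random vertex in an expander graph [8]. However, no amount of expansion implies the uniform statement. In a graph with no 4-cycle, the neighborhoods themselves form a class of VC dimension at most 2, and every sample lies inside a small member of this class.

The standard remedy is a union bound over the sets of the class, of which there can be about $2^{d\ell}$, combined with a sampler of very small failure probability [2, 24]. This needs about $d\ell$ bits or more, and a sample size that grows with $\ell$. Bounded independence has also been used, for range spaces in [9] and for initial segments in [17], but even pairwise independence costs $2\ell$ bits. Deterministic constructions of $\epsilon$-approximations [16] use no random bits, but the sample they produce depends on the class. Bounded degree hypergraphs with related properties for particular geometric families were found by Fox, Gromov, Lafforgue, Naor and Pach [7].

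Uniform convergence for dependent examples has been studied under $\beta$-mixing [18, 23] and under Dobrushin-type conditions [3, 21]. In these settings a sparse subsample is nearly independent, which is far from true for our source. Adams and Nobel [1] prove uniform convergence for VC classes under any stationary ergodic process, with no rate. We know of no earlier sampler for all classes of VC dimension $d$ whose sample size is independent of $\ell$ and whose number of bits is even $C\ell+O_{d,\epsilon}(1)$ with $C$ independent of $d$.

### 1.3 Overview of methods

There is too little randomness to compare our sample directly with an independent one. Instead we enlarge it in many steps until it is essentially the whole space.

Each step takes place inside the cosets of a finite Heisenberg group. Within such a coset the sample looks like the graph of a random affine function of $O(s)$ variables. We show that a class of capacity $(A/\eta)^s$ cannot distinguish this graph from a thickened copy of it (sections 2 and 3). The errors decrease so fast that their sum does not depend on the number of steps (section 4).

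The plan of joining averaging operators by a chain with summable errors is due to Lafforgue [13]. The scheme of enlarging and reordering six elementary subgroups is adapted from Oppenheim's proof of Banach property (T) for $SL_3(\mathbb Z)$ [19]. Groups of this kind have long been a source of expanders [6, 12, 15]. Those arguments use linear operator norms. The new point here is that the chain can also be run with a supremum over a nonlinear class inside the expectation, provided that the size of the matrices exceeds a constant times the dimension of the class.

### 1.4 Notational conventions

We write $Qf$ for the mean of $f$ under a measure $Q$, and $Q^p$ for the $p$-fold product measure. Logarithms are to base 2 unless indicated. All probability spaces are finite, so no measurability assumptions are needed. We often use the fact that if $\mathbf F$ is $(s,A)$-bounded, then so is $\{f\circ\tau:f\in\mathbf F\}$ for any map $\tau$.

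## 2 Comparing two random measures on a class of bounded capacity

Our first lemma says that a few random points are unlikely to lie together in any small member of a class of low capacity.

**Lemma 1** *Let $P$ be a probability measure on a finite set $S$, let $0<\eta\le1$ and let $p\ge1$. Let $\mathbf G$ be a class of $[0,1]$-valued functions with $Pg\le\eta$ for all $g\in\mathbf G$. Put $K(\xi_1,\dots,\xi_p)=\sup_{g\in\mathbf G}\prod_i g(\xi_i)$. Then*
$$P^pK\le 2\,(48\eta)^p\,\mathcal C(\eta^2/2,\mathbf G).$$

The proof, a double sampling argument in the style of [11, 22], is given in the appendix.

If $Q$ is a random probability measure, then $\mathbf E(Q^p)$ is the distribution of $p$ points drawn independently from the same realization of $Q$.

**Lemma 2** *Let $P$ be a probability measure on a finite set $S$, let $Q$ and $Q'$ be jointly distributed random probability measures on $S$, and let $p=6s$. Assume that*

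1. *$\mathbf E(Qg-Q'g)^2\le\lambda^2$ for every fixed $g:S\to[0,1]$, and*
2. *each of $\mathbf E(Q^p)$ and $\mathbf E(Q'^p)$ has a density with respect to $P^p$ whose square has $P^p$-mean at most 2.*

*Then for every $(s,A)$-bounded class $\mathbf F$ on $S$ and every $0<\eta\le1$,*
$$\mathbf E\sup_{f\in\mathbf F}|Qf-Q'f|\le (A/\eta)^{s/2}\lambda+16(A\eta)^{1/4}.$$

Proof. Let $T$ be an $\eta$-cover of $\mathbf F$ in $L^1(P)$ with $|T|\le(A/\eta)^s$. For $f\in\mathbf F$ let $f^*\in T$ be within $\eta$ of $f$. By (1),
$$\mathbf E\max_{g\in T}|Qg-Q'g|\le|T|^{1/2}\lambda .$$

Let $\mathbf G=\{|f-f^*|:f\in\mathbf F\}$. A cover of $\mathbf F$ under any measure gives a cover of $\mathbf G$ by the functions $|f'-g|$, with $f'$ in the cover and $g\in T$. Since $A\ge2$,
$$\mathcal C(\eta^2/2,\mathbf G)\le(A/\eta)^s(2A/\eta^2)^s\le(A/\eta)^{p/2}.$$

With $K$ as in Lemma 1, we have $\sup_{g\in\mathbf G}(Qg)^p\le Q^pK$. By (2), the Cauchy-Schwarz inequality and $K^2\le K$,
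$$\mathbf E\sup_{g\in\mathbf G}(Qg)^p\le(2P^pK)^{1/2}\le 2(48\eta)^{p/2}(A/\eta)^{p/4}.$$
Taking $p$th roots, and using $2^{1/p}\sqrt{48}\le8$, gives $\mathbf E\sup_{g}Qg\le8(A\eta)^{1/4}$. The same holds for $Q'$. The result now follows from
$$|Qf-Q'f|\le|Qf^*-Q'f^*|+Q|f-f^*|+Q'|f-f^*|.\qquad\square$$

## 3 Graphs of random affine functions

In this section and the next we fix $s$, $A$ and a prime power $q\ge A$, and we set
$$k=31s .$$
Let $V_a$ be the space of polynomials in $\mathbb F_q[t]$ of degree at most $a$. For vectors $u,y$ of $k$ polynomials, write $u\cdot y=\sum_i u_iy_i$.

**Definition 2** *Given $a$ and $b$, the* rank *of a linear functional $\chi:V_{a+b}\to\mathbb F_q$ is the rank of the bilinear form $(u,y)\mapsto\chi(uy)$ on $V_a\times V_b$.*

Only the zero functional has rank 0. We need two elementary facts about these ranks, which are ranks of Hankel matrices. Exact counts are classical [4], and a short proof of what we use is in the appendix.

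**Lemma 3** *Let $n\ge1$ and $n\le a,b\le4n$.*

1. *Suppose $n\le c\le c'\le a+b-n$. If $\chi$ vanishes on $V_c$ but not on $V_{c'}$, then its rank exceeds $n$.*
2. *For every integer $\rho\ge1$, at most $q^{5\rho}$ functionals have rank at most $\rho$.*

**Lemma 4** *Let $n\ge1$, $n\le a,b\le4n$ and $n\le c\le c'\le a+b-n$. Let $S=V_a^k\times V_{a+b}$. Choose $(y,y_0)\in V_b^k\times V_{a+b}$ uniformly. Given $(y,y_0)$, let $Q_c$ be the distribution of*
$$(u,\;u\cdot y+y_0+w),$$
*where $u\in V_a^k$ and $w\in V_c$ are independent and uniform. Define $Q_{c'}$ likewise, with the same $(y,y_0)$. Then for every $(s,A)$-bounded class $\mathbf F$ on $S$,*
$$\mathbf E\sup_{f\in\mathbf F}|Q_cf-Q_{c'}f|\le17q^{-n}.$$

Proof. We verify the conditions of Lemma 2 with $P$ uniform on $S$.

For the first condition, fix a nontrivial additive character $\psi$ of $\mathbb F_q$. Expand a function $g:S\to[0,1]$ in its second argument:
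$$g(u,z)=\sum_\chi g_\chi(u)\psi(\chi(z)),\qquad \sum_\chi\mathbf E_u|g_\chi(u)|^2\le1 .$$
Let $\Lambda$ be the set of functionals that vanish on $V_c$ but not on $V_{c'}$. Then
$$Q_cg-Q_{c'}g=\sum_{\chi\in\Lambda}\psi(\chi(y_0))\;\mathbf E_u\big[g_\chi(u)\psi(\chi(u\cdot y))\big].$$
The terms are orthogonal as functions of $y_0$. If $\chi$ has rank $\rho$, then for random $y$ the functional $u\mapsto\chi(u\cdot y)$ is uniform on a space of $q^{k\rho}$ functionals. By Parseval's identity, the mean square of the corresponding term is at most $q^{-k\rho}\mathbf E_u|g_\chi(u)|^2$. By Lemma 3, part (1), the first condition holds with $\lambda=q^{-kn/2}$.

For the second condition, consider first the distribution of $(u_i,u_i\cdot y)_{i\le p}$, where $p=6s$ and $y,u_1,\dots,u_p$ are independent and uniform. Given the $u_i$, the vector $(u_i\cdot y)_{i\le p}$ is uniform on a subspace $I$ of $V_{a+b}^p$. Its density therefore has mean square $|I^\perp|$. Here $I^\perp$ is the set of tuples $(\chi_1,\dots,\chi_p)$ such that
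$$\sum_i\chi_i(u_i\cdot y)=0\quad\text{for all }y .$$

Fix a nonzero tuple, and let $\chi_i$ be a member of largest rank $\rho$. The functional $y\mapsto\chi_i(u_i\cdot y)$ is uniform on a space of size $q^{k\rho}$, and it is independent of the other $u$'s. So the tuple lies in $I^\perp$ with probability at most $q^{-k\rho}$. By Lemma 3, part (2),
$$\mathbf E|I^\perp|\le1+\sum_{\rho\ge1}q^{5p\rho-k\rho}=1+\sum_{\rho\ge1}q^{-s\rho}\le2 .$$
The measures $\mathbf E(Q_c^p)$ and $\mathbf E(Q_{c'}^p)$ are mixtures of translates of this distribution, so their densities satisfy the same bound.

Now apply Lemma 2 with $\eta=q^{-5n}$. Since $A\le q$, we have $A/\eta\le q^{6n}$ and $A\eta\le q^{-4n}$. The resulting bound is at most $q^{3sn-kn/2}+16q^{-n}\le17q^{-n}$. $\square$

## 4 Uniform convergence from a single random point

Fix $r\ge1$ and let
$$\Omega=\big(\mathbb F_q[t]/(t^r)\big)^{3k}.$$
Every invertible $3k\times3k$ matrix over $\mathbb F_q[t]$ permutes $\Omega$. We divide such matrices into nine $k\times k$ blocks. Our sample consists of the points $gx$, where $x\in\Omega$ is random and $g$ runs over all the products
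$$g=\begin{pmatrix}I&B_{12}&B_{13}\\0&I&B_{23}\\0&0&I\end{pmatrix}\begin{pmatrix}I&0&0\\B_{21}&I&0\\B_{31}&B_{32}&I\end{pmatrix}.\tag{1}$$
The entries of $B_{13}$ and $B_{31}$ have degree at most 2, and those of the other four blocks have degree at most 1. There are $q^{14k^2}$ choices, regardless of $r$.

**Theorem 2** *Let $q\ge A$ be a prime power, $k=31s$ and $r\ge1$. Let $x$ be uniform in $\Omega$, and let the blocks in (1) be uniform. Then for every $(s,A)$-bounded class $\mathbf F$ on $\Omega$,*
$$\mathbf E_x\sup_{f\in\mathbf F}\big|\mathbf E_gf(gx)-\mathbf E(f)\big|\le343k^2/q .$$

We prove this with the help of a pseudo metric on distributions of matrices.

**Definition 3** *For finitely supported distributions $\mu$ and $\mu'$ on invertible matrices, let*
$$D(\mu,\mu')=\sup_{\mathbf F}\;\mathbf E_x\sup_{f\in\mathbf F}\big|\mathbf E_{g\sim\mu}f(gx)-\mathbf E_{g\sim\mu'}f(gx)\big|,$$
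*where $\mathbf F$ ranges over the $(s,A)$-bounded classes on $\Omega$. We write $\mu\mu'$ for the distribution of $gg'$ when $g\sim\mu$ and $g'\sim\mu'$ are independent.*

The triangle inequality for $D$ is clear. Moreover, for any distributions $\tau$ and $\tau'$,
$$D(\tau\mu\tau',\tau\mu'\tau')\le D(\mu,\mu').\tag{2}$$
To see this, note that by convexity we may assume that $\tau$ and $\tau'$ are single matrices. Then $\{f\circ\tau: f\in\mathbf F\}$ is $(s,A)$-bounded and $\tau'x$ is uniform.

**Definition 4** *For distinct $i,j\in\{1,2,3\}$, let $e_{ij}(B)$ be the identity matrix with $B$ inserted in block $(i,j)$. Let $[ij]_a$ be the uniform distribution on the group of all $e_{ij}(B)$ with the entries of $B$ in $V_a$.*

If $\{i,j,l\}=\{1,2,3\}$, then the matrices $e_{il}$ commute with the matrices $e_{ij}$ and $e_{jl}$. Also $e_{ij}(B)e_{jl}(B')=e_{jl}(B')e_{ij}(B)e_{il}(BB')$. Hence
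$$[ij]_a[il]_c[jl]_b=[jl]_b[il]_c[ij]_a\quad\text{when }c\ge a+b.\tag{3}$$
The next lemma lets us change the middle degree when it is well below $a+b$.

**Lemma 5** *Let $\{i,j,l\}=\{1,2,3\}$, $n\ge1$, $n\le a,b\le4n$ and $n\le c,c'\le a+b-n$. Then*
$$D\big([ij]_a[il]_c[jl]_b,\;[ij]_a[il]_{c'}[jl]_b\big)\le17k^2q^{-n}.$$
*The same bound holds when both products are written in reverse order.*

Proof. We change the degree bound from $c$ to $c'$ in one entry of block $(i,l)$ at a time. It suffices to show that each of these $k^2$ changes costs at most $17q^{-n}$.

Fix an entry. Let $R$ be the uniform distribution on the subgroup of $[ij]_a$ that uses only the row of this entry. Let $C$ be the uniform distribution on the subgroup of $[jl]_b$ that uses only its column. Let $E_c$ be the uniform distribution on the subgroup of $[il]_c$ that uses only the entry itself.

The factor $[ij]_a$ absorbs $R$ on either side, and $[jl]_b$ absorbs $C$ on either side. The factors for the remaining entries of block $(i,l)$ commute with all of these. So by (2) it is enough to bound
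$$D(CE_cR,\,CE_{c'}R)\quad\text{and}\quad D(RE_cC,\,RE_{c'}C).$$

All four distributions are supported on a finite group $H$. An element of $H$ is specified by a row $u\in V_a^k$, a column $v\in V_b^k$ and an entry $w\in V_{a+b}$, and the product is
$$(u,v,w)(u',v',w')=(u+u',\,v+v',\,w+w'+u\cdot v').$$
In the definition of $D$ we may replace $x$ by $hx$, where $h=(u',v',w')$ is uniform in $H$ and independent of $x$. Now fix $x$. The functions $g\mapsto f(gx)$ form an $(s,A)$-bounded class on $H$ that does not depend on $h$. They are evaluated at the point $gh$, whose coordinates we denote by $(u^*,v^*,w^*)$.

Under $CE_cR$ we have $g=(u,v,w)$, with $u$, $v$ and $w\in V_c$ independent and uniform. Given $h$, the variables $u^*,v^*,w$ are independent and uniform, and
$$w^*=u^*\cdot v'+(w'-u'\cdot v')+w .$$
The pair $(y,y_0)=(v',\,w'-u'\cdot v')$ is uniform. So for each fixed value of $v^*$, Lemma 4 applies to the coordinates $(u^*,w^*)$. Averaging over $v^*$ gives the bound $17q^{-n}$.

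Under $RE_cC$ we have $g=(u,v,u\cdot v+w)$, and therefore
$$w^*-u^*\cdot v^*=-u'\cdot v^*+w'+w .$$
For each fixed value of $u^*$, Lemma 4 applies to the coordinates $(v^*,\,w^*-u^*\cdot v^*)$, with $a$ and $b$ exchanged and $(y,y_0)=(-u',w')$. Averaging over $u^*$ gives the same bound. $\square$

Define
$$\mu_n=[12]_n[13]_{2n}[23]_n\;[21]_n[31]_{2n}[32]_n .$$
The matrix $g$ of Theorem 2 has distribution $\mu_1$.

**Lemma 6** *For every $n\ge1$, $D(\mu_n,\mu_{2n})\le170k^2q^{-n}$.*

Proof. We use two orders for the six factors:
$$\text{I}:\ [12][13][23][21][31][32],\qquad\qquad \text{II}:\ [23][13][12][32][31][21].$$
In either order, any three consecutive factors have one of the two forms in Lemma 5.

List the six degrees from left to right in units of $n$. They will always lie between 1 and 4. By Lemma 5 and (2), we may change any of the four inner numbers at cost $17k^2q^{-n}$, provided that its old and new values are both less than the sum of its two neighbors.

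Starting from $\mu_n$ in order I, we make eight such changes:
$$\begin{aligned}(1,2,1,1,2,1)&\to(1,2,2,1,2,1)\to(1,2,2,3,2,1)\to(1,2,4,3,2,1)\to(1,2,4,4,2,1)\\&\to(1,4,4,4,2,1)\to(1,4,4,4,4,1)\to(1,4,2,4,4,1)\to(1,4,2,2,4,1).\end{aligned}$$
By (3) we can now reverse each half at no cost. This puts the factors in order II, where we make two more changes:
$$(2,4,1,1,4,2)\to(2,4,2,1,4,2)\to(2,4,2,2,4,2).$$
Reversing each half again by (3) gives $\mu_{2n}$. We have made ten changes in all. $\square$

Proof of Theorem 2. Let $n\ge r$ be a power of two. By Lemma 6,
$$D(\mu_1,\mu_n)\le170k^2(q^{-1}+q^{-2}+q^{-4}+\cdots)\le340k^2/q .$$

Under $\mu_n$ the blocks of all six factors are uniform modulo $t^r$. Write $x=(x_1,x_2,x_3)$, and call a part $x_j$ *good* if one of its $k$ coordinates is a unit. A uniform part is good with probability $1-q^{-k}$. The factor $[ij]$ adds $Bx_j$ to $x_i$, and if $x_j$ is good this makes $x_i$ uniform and independent of the other parts.

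Fix an $x$ for which $x_1$ and $x_2$ are good, and apply the factors from right to left. After $[32]$, $[31]$ and $[21]$, the last two parts are jointly uniform, and $[23]$ preserves this. Then $[13]$ makes the first part uniform unless the third part is not good. Finally $[12]$ preserves the uniform distribution. So the distribution of $gx$ is within $q^{-k}$ of uniform in total variation.

The remaining $x$ have probability at most $2q^{-k}$. Hence the expected maximum error under $\mu_n$ is at most $3q^{-k}$. Adding $D(\mu_1,\mu_n)$ gives the result. $\square$

Proof of Theorem 1. Let $q$ be the least power of two that is at least $\max(A,343k^2/\epsilon)$. Put $\beta=3k\log q$ and $r=\lceil\ell/\beta\rceil$. Listing coefficients identifies $\Omega$, linearly over $\mathbb F_2$, with $\{0,1\}^{r\beta}$.

For $x\in\{0,1\}^\ell$ and $y\in\{0,1\}^\beta$, let $(x,y)\in\Omega$ be $x$ padded with the first $r\beta-\ell$ bits of $y$. For each choice of $g$ in (1) and each $y$, let $\sigma_{g,y}(x)$ be the first $\ell$ bits of $g(x,y)$. This gives $M=q^{14k^2+3k}$ affine maps.

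Apply Theorem 2 to $\mathbf F$ composed with the projection on the first $\ell$ bits. Moving the average over $y$ inside the absolute value can only decrease the error, so the error is at most $\epsilon$. The entries of $g$ have degree at most 4, so each output bit depends on at most $5\beta$ input bits. $\square$

## 5 Sample size bounds for learning

Following [10], we measure accuracy in the metric $d_\nu(a,b)=|a-b|/(\nu+a+b)$ on the nonnegative reals. We write $\hat{\mathbf E}(f)$ for the mean of $f$ on a sample. The next result transfers any distribution independent uniform convergence bound for independent examples to our source, with the same sample size.

**Theorem 3** *Let $\mathbf F$ be an $(s,A)$-bounded class on $Z$ and let $0<\alpha,\nu,\delta<1$. Suppose that for every finitely supported $Q$ on $Z$, a sample of $m$ independent draws from $Q$ satisfies*
$$\mathbf{Pr}\big(\exists f\in\mathbf F:d_\nu(\hat{\mathbf E}(f),Qf)>\alpha\big)\le\delta .$$
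*Let $\Gamma:\{0,1\}^\ell\to Z$ be any generator, and let $P$ be the distribution it generates. Take the maps of Theorem 1 with $\epsilon=\alpha\nu\delta$, and choose $x$ and indices $i_1,\dots,i_m$ independently and uniformly. Then the sample $\Gamma(\sigma_{i_1}x),\dots,\Gamma(\sigma_{i_m}x)$ satisfies*
$$\mathbf{Pr}\big(\exists f\in\mathbf F:d_\nu(\hat{\mathbf E}(f),Pf)>2\alpha\big)\le2\delta .$$
*The number of random bits used is $\ell+O\big(ms^2\log\frac{sA}{\alpha\nu\delta}\big)$.*

Proof. Let $P_x$ be the distribution of $\Gamma(\sigma_ix)$ for uniform $i$. By Theorem 1 and Markov's inequality, with probability at least $1-\delta$ we have $|P_xf-Pf|\le\alpha\nu$ for all $f$. In that case $d_\nu(P_xf,Pf)\le\alpha$ for all $f$. Given $x$, the sample consists of $m$ independent draws from $P_x$, so the triangle inequality for $d_\nu$ completes the bound. The number of bits is $\ell+m\log M$. $\square$

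For any $(s,A)$-bounded class, [10] bounds the probability in the hypothesis by $4(8A/\alpha\nu)^se^{-\alpha^2\nu m/8}$. So for the nets described in section 1.1 we may take
$$m=O\Big(\frac1{\alpha^2\nu}\Big(W\log\frac{2cL\prod_jb_j}{\alpha\nu}+\log\frac1\delta\Big)\Big).$$
For pseudo dimension $d$ and $\nu\le1/2$, Li, Long and Srinivasan [14] show that the hypothesis holds with
$$m=O\Big(\frac1{\alpha^2\nu}\Big(d\log\frac1\nu+\log\frac1\delta\Big)\Big),$$
which is optimal for independent examples. In both cases, neither $m$ nor the number of bits beyond $\ell$ depends on $\ell$.

There is also a purely combinatorial form of the result. A sequence of points of a finite set is an *$\epsilon$-approximation* for a family of subsets if the frequency of each subset in the sequence is within $\epsilon$ of its density.

**Corollary 1** *For every $d\ge1$ and $0<\epsilon<1$ there is a constant $C(d,\epsilon)$ with the following property. For every $N$ there is an explicit list of at most $C(d,\epsilon)N$ sequences from $\{1,\dots,N\}$, each of length $O(d/\epsilon^2)$, such that for every family of subsets of VC dimension at most $d$, at least 99% of the sequences are $\epsilon$-approximations.*

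Proof. Choose $\ell$ with $2N/\epsilon\le2^\ell<4N/\epsilon$, and let $\Gamma$ be reduction modulo $N$. Its distribution is within $\epsilon/2$ of uniform in total variation. Apply Theorem 3 with $\nu=1/2$, $\alpha=\epsilon/10$, $\delta=1/200$ and the sample size of [14] (see also [20]). For $a,b\in[0,1]$, the inequality $d_{1/2}(a,b)\le\epsilon/5$ implies $|a-b|\le\epsilon/2$. The list consists of the samples produced by all values of the random bits. $\square$

## 6 Lower bounds

**Definition 5** *A* sampler *with $b$ bits and sample size $m$ on $X=\{0,1\}^\ell$ is a list of $2^b$ sequences in $X^m$, called its samples. A class $\mathbf F$ of $[0,1]$-valued functions* defeats *the sampler if for every sample some $f\in\mathbf F$ equals 1 on the whole sample and has $\mathbf E(f)\le1/2$.*

**Theorem 4** *Let $d\ge1$ and $m\le2^\ell/4$. Every sampler with $b\le\ell+d-\log m-2$ is defeated by a class of sets of VC dimension at most $d$.*

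Proof. Call a point heavy if it occurs in at least $2^d$ samples. There are at most $m2^{b-d}\le2^\ell/4$ heavy points. For each sample, take the set consisting of its points and all the heavy points. These sets defeat the sampler.

Suppose they shatter $d+1$ points. None of these points is heavy, since heavy points lie in every set. But each of them lies in at least $2^d$ distinct sets, and hence in $2^d$ samples, a contradiction. $\square$

In particular, with exactly $\ell$ bits the sample size must be exponential in $d$ when $\ell$ is large, so the list in Theorem 1 cannot be short.

For independent examples, accuracy $\epsilon$ requires a capacity bound only at a scale proportional to $\epsilon$ [10]. Our proof uses the capacity at scales that tend to 0 as $\ell$ grows. The next result shows that this cannot be avoided.

**Theorem 5** *Fix $m\ge1$, $B\ge0$ and $0<\eta_0\le1$. For all sufficiently large $\ell$, every sampler with at most $\ell+B$ bits and sample size $m$ is defeated by a class $\mathbf F$ with $\mathcal C(\eta,\mathbf F)\le(6/\eta)^2$ for all $\eta_0\le\eta\le1$.*

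Proof. Now call a point heavy if it occurs in more than $4m2^B$ samples, and light otherwise. At most a quarter of the points are heavy. Join two light points if they occur in a common sample. This graph has degree at most $4m^22^B$. Let $\operatorname{dist}$ be its graph distance, which may be infinite.

Put $J=3/\eta_0$ and
$$\phi(u)=\max\big(0,\;1-J^{-1}\log_3\max(u,1)\big),\qquad\phi(\infty)=0 .$$
For each light $x$, let $f_x$ equal 1 on heavy points and $\phi(\operatorname{dist}(x,\xi))$ on light points $\xi$. On every sample some $f_x$ is identically 1. The number of light points at which $f_x>0$ is bounded independently of $\ell$. So the class $\{f_x\}$ defeats the sampler when $\ell$ is large.

To bound the capacity, fix $Q$ and put $\theta=\eta/3\ge1/J$. Let $r(x)$ be the least integer radius for which the closed ball about $x$ has $Q$-measure at least $\theta$. If there is no such radius, then $f_x$ is within $\theta$ of the indicator of the heavy points.

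Go through the remaining balls in order of increasing radius, selecting each one that is disjoint from those already selected. At most $1/\theta$ balls are selected. For every remaining $x$ there is a selected center $y$ with $\operatorname{dist}(x,y)\le2r(x)$.

The light points $\xi$ with $\operatorname{dist}(x,\xi)<r(x)$ have measure less than $\theta$. At every other light point, $\operatorname{dist}(x,\xi)$ and $\max(r(x),\operatorname{dist}(y,\xi))$ are within a factor of 3 of each other. At such a point,
$$\big|f_x(\xi)-\min(\phi(r(x)),f_y(\xi))\big|\le1/J\le\theta .$$
Round $\phi(r(x))$ down to a multiple of $\theta$, and keep the value 1 on heavy points. This gives a $3\theta$-cover of size at most $\theta^{-1}(\theta^{-1}+1)+1\le(6/\eta)^2$. $\square$

## 7 Conclusion

For classes of finite metric dimension, uniform convergence requires essentially no more randomness than a single example does. A single construction serves all generators and all classes with a given capacity bound. The saving is in randomness only: every example must still be generated and labeled, and the learner must be able to choose the input of the generator.

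Our bounds are tight in their dependence on $\ell$, but not in their dependence on the dimension. At constant accuracy and with exactly $\ell$ bits, the logarithm of the necessary sample size lies between $d-2$ and $O(d^2\log 2d)$, and we have not closed this gap. The constants are also far too large for practical use. Finally, Theorem 5 leaves open whether the result extends to classes whose capacity grows somewhat faster than a polynomial, such as the classes of smooth functions in [5].

## 8 Appendix

### 8.1 Proof of Lemma 1

Let $L=\lceil1/\eta\rceil$, so that $1/\eta\le L\le2/\eta$. Draw a $p\times L$ array of independent points $\xi_{ij}$ from $P$, and let $Q$ be its empirical measure. Put $\mathbf G_Q=\{g\in\mathbf G:Qg\le3\eta\}$. A supremum over an empty class is taken to be 0.

Fix $\bar j\in\{1,\dots,L\}^p$. This selects one point $\xi_{ij_i}$ from each row. Condition on these $p$ points, and consider any $g\in\mathbf G$. The selected points contribute at most $1/L\le\eta$ to $Qg$. By Markov's inequality, the other points contribute at most $2\eta$ with probability at least $1/2$. Choosing $g$ to come arbitrarily close to attaining $K$ on the selected points, and then averaging over $\bar j$, we get
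$$P^pK\le2\,\mathbf E\Big[L^{-p}\sum_{\bar j}\sup_{g\in\mathbf G_Q}\prod_ig(\xi_{ij_i})\Big].\tag{4}$$

Now fix the array, and take a smallest $\eta^2/2$-cover of $\mathbf G$ in $L^1(Q)$. Suppose that $g\in\mathbf G_Q$ is covered by $g'$. Then $Qg'\le4\eta$, and for every $\bar j$,
$$\sum_i|g(\xi_{ij_i})-g'(\xi_{ij_i})|\le pL\eta^2/2\le p\eta .$$
Hence $g(\xi_{ij_i})\le g'(\xi_{ij_i})+n_i\eta$ for some nonnegative integers $n_i$ with $\sum_in_i\le2p$. There are $\binom{3p}{p}\le8^p$ such integer vectors.

For a fixed $g'$ with $Qg'\le4\eta$ and a fixed vector $(n_i)$, the inequality of arithmetic and geometric means gives
$$L^{-p}\sum_{\bar j}\prod_i\big(g'(\xi_{ij_i})+n_i\eta\big)=\prod_i\Big(\frac1L\sum_jg'(\xi_{ij})+n_i\eta\Big)\le(Qg'+2\eta)^p\le(6\eta)^p .$$
Summing over $g'$ and $(n_i)$ bounds the bracket in (4) by $(48\eta)^p\,\mathcal C(\eta^2/2,\mathbf G)$. $\square$

### 8.2 Proof of Lemma 3

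For part (1), let $h$ be the least exponent with $\chi(t^h)\ne0$, so that $c<h\le c'$. The number of pairs $(i,j)$ with $0\le i\le a$, $0\le j\le b$ and $i+j=h$ is
$$\min(a,b,h,a+b-h)+1>n .$$
The corresponding rows and columns of the matrix $(\chi(t^{i+j}))$ form a square submatrix whose antidiagonal entries are nonzero and whose entries above the antidiagonal are zero. This submatrix is nonsingular.

For part (2), suppose first that $\rho>\min(a,b)$. The total number of functionals is $q^{a+b+1}$, and $a+b+1\le5\min(a,b)+1\le5\rho$.

Suppose then that $\rho\le\min(a,b)$, and let $\chi$ have rank at most $\rho$. Since $V_\rho\subseteq V_a$ has dimension $\rho+1$, there is a nonzero polynomial $\pi$, of some degree $e\le\rho$, with $\chi(\pi V_b)=0$.

We claim that $\chi$ vanishes on all multiples of $\pi$ of degree at most $a+b-\rho$. Let $h\le a+b-e$ be the least exponent with $\chi(\pi t^h)\ne0$; if there is none, the claim is immediate. Then $h>b$. Pair the polynomials $\pi t^i$, for $0\le i\le a-e$, with the monomials $t^j$, for $0\le j\le b$. As in part (1), the pairs with $i+j=h$ give a nonsingular submatrix, here of size $\min(a+b-e-h,\,b)+1$. This size is at most $\rho$, and $\rho\le b$, so $e+h>a+b-\rho$. This proves the claim.

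The multiples in the claim form a subspace of $V_{a+b}$ of codimension $e+\rho\le2\rho$. There are fewer than $q^{\rho+1}$ choices for $\pi$, and for each of them at most $q^{2\rho}$ choices for $\chi$. The total is at most $q^{3\rho+1}\le q^{5\rho}$. $\square$
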